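# NEAREST NEIGHBOR VERSUS BANDWIDTH ESTIMATORS IN FINITE SAMPLES: A CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$, bounded above and away from zero, be either a density with respect to a known probability measure $\mu$ on $R^p$, or a regression function with design $\mu$ and unit noise variance. No smoothness is assumed, and $\mu$ need only give no mass to spheres. Suppose that a fixed bandwidth estimator, with a radial nonincreasing kernel of bounded support, has mean integrated squared error at most $\varepsilon$ from $n\ge1/\varepsilon$ observations. We study how large the error of the best $k$-nearest neighbor estimator can then be. For the uniform kernel, and for every other discontinuous kernel of this kind, the worst case is $\varepsilon^{1/2+o(1)}$ for $p=1$, of exact order $\varepsilon^{1/12}$ for $p=2$, of exact order $(\log1/\varepsilon)^{-3/2}$ for $p=3$, and bounded away from zero for $p\ge4$. In the last case, if the distribution may vary with $n$, consistency is guaranteed to transfer exactly when $\varepsilon=o(n^{-2/3})$. For continuous kernels it transfers in every dimension. No such transfer holds in the opposite direction.

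*Key words and phrases.* Nearest neighbor estimators, bandwidth estimators, distribution-free inequalities, electrical networks, branched transport.

## 1. Introduction

Let $\mu$ be a probability measure on $R^p$ and $f$ a Borel function such that

$$\mu\{x:|x-z|=t\}=0\quad\text{for all } z\in R^p,\ t\ge0,\qquad\text{and}\qquad \tfrac13\le f\le3. \tag{1.1}$$

We treat two models together. In the *density model*, $\mu$ is known, $\int f\,d\mu=1$, and $X_1,\dots,X_n$ are independent with law $f\,d\mu$. In the *regression model*, the pairs $(X_i,Y_i)$ are independent and identically distributed, $X_i$ has law $\mu$, and given $X_i$ the response $Y_i$ has mean $f(X_i)$ and variance 1. The *risk* of an estimator $\tilde f$ is $E\int(\tilde f-f)^2d\mu$.

Let $K$ be a function on $[0,\infty)$ such that

$$K\text{ is nonincreasing},\quad K(0)=K(0+)=1,\quad K>0\text{ on }[0,1),\quad K=0\text{ on }(1,\infty). \tag{1.2}$$

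The uniform kernel is the indicator of $[0,1]$. With $K_i=K(|z-X_i|/r)$, the *bandwidth estimators* in the two models are

$$\hat f_n(z)=\frac{\sum K_i}{n\int K(|z-x|/r)\,\mu(dx)}\qquad\text{and}\qquad \hat f_n(z)=\frac{\sum K_iY_i}{\sum K_i}.$$

Here $0/0=0$. The lower bound on $f$ keeps an empty window from giving the right answer by accident.

Let $S(z,t)$ be the closed ball of radius $t$ about $z$, and let $S_k(z)$ be the smallest such ball containing $k$ observations. The *nearest neighbor estimators* are

$$g_n(z)=\frac{k}{n\mu\{S_k(z)\}}\qquad\text{and}\qquad g_n(z)=\frac1k\sum_{X_i\in S_k(z)}Y_i .$$

The first goes back to Loftsgaarden and Quesenberry (1965).

Moore and Yackel (1977) showed that consistency theorems can be passed between the two kinds of density estimator. Their argument uses accuracy at several bandwidths at once. For a general $\mu$ it also uses windows of prescribed measure, so that the radius already adapts to $\mu$. This leaves open the question which matters in choosing between the methods: if one fixed radius works well for a given distribution and sample size, must some fixed number of neighbors work well too?

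Later work has mostly studied each estimator separately.

- Both regression estimators are consistent for every fixed distribution (Stone (1977), Devroye and Wagner (1980), Spiegelman and Sacks (1980)). This does not compare them at a given $n$.
- Their asymptotic errors have been compared under smoothness conditions by Mack and Rosenblatt (1979), Mack (1981) and Terrell and Scott (1992).
- Einmahl and Mason (2005) control the random error uniformly over a range of bandwidths.
- Kpotufe (2011) and Chaudhuri and Dasgupta (2014) bound nearest neighbor risks in terms of the regularity of the distribution.

The closest result on failure of transfer is due to Pestov (2025). In the Heisenberg group, fixed radius averages always converge in measure, yet the nearest neighbor classifier can be inconsistent. Comparisons valid for each separate distribution are known for some linear methods; see Dhillon, Foster, Kakade and Ungar (2013). We know of no such comparison between $\hat f_n$ and $g_n$.

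Fix $p$, $K$ and one of the two models. Consider all distributions and all $n\ge1/\varepsilon$ for which some bandwidth gives $\hat f_n$ a risk of at most $\varepsilon$. Let $\Phi(\varepsilon)$ be the supremum, over these, of the risk of $g_n$ with the best $k$. Constants $c,C>0$, and those implied by $\asymp$, depend only on $p$ and $K$ unless indicated, and $\varepsilon$ is sufficiently small.

**THEOREM 1.1.** *Assume* (1.1) *and* (1.2). *In either model, $\Phi(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $p\le3$ or $K$ is continuous. If $K$ is discontinuous, in particular if it is uniform, then*

$$\begin{aligned}
\Phi(\varepsilon)&=\varepsilon^{1/2+o(1)} && (p=1),\\
\Phi(\varepsilon)&\asymp\varepsilon^{1/12} && (p=2),\\
\Phi(\varepsilon)&\asymp(\log1/\varepsilon)^{-3/2} && (p=3),\\
\Phi(\varepsilon)&\asymp1 && (p\ge4).
\end{aligned}$$

*If $K$ is continuous with modulus of continuity $w$, then $\Phi(\varepsilon)\le C\{\varepsilon^{1/(p+3)}+w(\varepsilon^{1/(p+3)})\}$. All the upper bounds hold with a value of $k$ depending only on $\varepsilon$ and $p$.*

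The last sentence gives a transfer principle for rates.

**COROLLARY 1.1.** *Let $p\le3$ or let $K$ be continuous, and let $1/n\le\varepsilon_n\to0$. Suppose that for each member of a family of distributions satisfying* (1.1) *there are bandwidths, possibly depending on that member, for which $\hat f_n$ has risk at most $\varepsilon_n$. Then a single sequence $k(n)$ makes $g_n$ consistent uniformly over the family, at the rate given by Theorem* 1.1.

Above the critical dimension, transfer depends on how small the risk is relative to $n$.

**THEOREM 1.2.** *Assume* (1.1) *and* (1.2), *with $p\ge4$ and $K$ discontinuous, and let $\varepsilon_n\ge1/n$. In either model the following are equivalent.*

(a) *For every sequence of distributions, one for each $n$, under which $\hat f_n$ has risk at most $\varepsilon_n$ for some bandwidth, the risk of $g_n$ tends to zero for some $k(n)$.*

(b) $n^{2/3}\varepsilon_n\to0$.

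**THEOREM 1.3.** *For every $p$ and every $K$ satisfying* (1.2), *in either model, there are distributions satisfying* (1.1) *and sample sizes for which $g_n$ has arbitrarily small risk, while $\hat f_n$ has risk at least $c$ for every bandwidth.*

The examples behind these theorems depend on $n$, as they must. Their measures $\mu$ are absolutely continuous and compactly supported, but very far from uniform. In the regression model with $p\ge2$, the lower bounds of Theorem 1.1 apply to every *rank estimator*. By this we mean any estimator which takes the same value at two points whenever they rank $X_1,\dots,X_n$ by distance in the same order. Rank weighted and cross-validated nearest neighbor rules are included. Thus *for every $n$ there is a regression problem in $R^4$ in which the moving window average has risk $O(n^{-2/3})$ and every rank estimator has risk at least $c$.* We do not determine the exact order of $\Phi$ for continuous kernels.

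Here is the reason that three is critical. If $\hat f_n$ has small bias, then $f$ is nearly a potential in an electrical network, where neighboring masses $M$ and $M'$ are joined by a conductance of order $MM'$. Where $f$ varies too quickly for nearest neighbors, current flows, and this current must come from far away. A cube of side $L$ filled with such places, each of unit mass, draws current $L^p$. A wire carrying this current a distance $L$ with bounded voltage drop needs $M^2\ge cL^{p+1}$, and so has mass at least $cL^{(p+3)/2}$. This can be negligible beside $L^p$ exactly when $p>3$.

The energy and cutset arguments used below are standard for networks; see Lyons and Peres (2016). Dyadic supply trees, and the existence of a critical exponent for their cost, come from the theory of branched transport (Xia (2003); Bernot, Caselles and Morel (2009)).

Section 2 reduces the comparison to a deterministic question. Section 3 proves the upper bounds, and Section 4 constructs the examples.

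## 2. Risk bounds for the two estimators

By a change of scale take $r=1$. Put

$$D(z)=\int K(|z-x|)\,\mu(dx),\qquad Pf(z)=\frac1{D(z)}\int K(|z-x|)f(x)\,\mu(dx),\qquad \beta=f-Pf.$$

Divide $R^p$ by a grid into half-open cubes $Q$ of diameter $\frac12$, called *cells*. Let $Q^*$ be the union of the cells within distance 2 of $Q$, and write $\mu_Q=\mu(Q)$ and $\mu_Q^*=\mu(Q^*)$. Then $\sum\mu_Q^*\le C$, and

$$K(\tfrac12)\mu_Q\le D(z)\le\mu_Q^*\qquad(z\in Q). \tag{2.1}$$

In particular $D>0$ almost everywhere. The position of the grid is arbitrary until Lemma 2.4.

**LEMMA 2.1.** *If $D(z)>0$, then $E(\hat f_n(z)-Pf(z))^2\le C/(nD(z))$. In the regression model the left side is also at most* 10.

**PROOF.** In the density model $\hat f_n(z)$ has mean $Pf(z)$ and variance at most $3/(nD)$.

In the regression model, given the $X_i$, the estimator has mean in $[0,3]$ and variance at most 1. This gives the bound 10, even conditionally. The sum $\sum K_i$ has mean $nD$ and variance at most $nD$, so it falls below $nD/2$ with probability at most $4/(nD)$. Otherwise

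$$|\hat f_n(z)-Pf(z)|\le\frac2{nD}\Big|\sum K_i(Y_i-Pf(z))\Big|.$$

The summands are independent and centered, with second moments at most $10D$. ∎

**LEMMA 2.2.** *Suppose that $\hat f_n$ has risk at most $\varepsilon$ and $n\ge1/\varepsilon$. Then for $0<a<1$ and $u\ge1/n$,*

$$\int\min\Big\{1,\frac1{n\mu\{S(z,1)\}}\Big\}\,\mu(dz)\le C\varepsilon, \tag{2.2}$$

$$\sum_Q\min\{\mu_Q,u\}\le\sum_Q\min\{\mu_Q^*,(\mu_Q^*)^{1-a}u^a\}\le C_a(nu\varepsilon)^a, \tag{2.3}$$

$$\int|\beta|\,d\mu\le C\varepsilon^{1/2}. \tag{2.4}$$

**PROOF.** In the density model, the Schwarz inequality gives

$$\operatorname{Var}\hat f_n(z)+\frac9n\ge\frac{\int K(|z-x|)^2f(x)\,\mu(dx)}{nD(z)^2}\ge\frac1{3n\mu\{S(z,1)\}}.$$

In the regression model, let $\nu$ be the number of observations in $S(z,1)$. Given the $X_i$, either $\sum K_i=0$ and the squared error is at least $\frac19$, or the variance is at least $1/\nu$. By Jensen's inequality the mean squared error is at least $[9(1+n\mu\{S(z,1)\})]^{-1}$. This proves (2.2) in both models.

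The first inequality in (2.3) is immediate, and it suffices to prove the second for $u=1/n$. Put $\psi(t)=\min\{t,t^{1-a}n^{-a}\}$ and $Z=\sum\psi(\mu_Q)\le1$. Since $\psi$ is subadditive, $\sum\psi(\mu_Q^*)\le C_0Z$. Choose $\theta\in(0,1)$ with $C_0\theta^{1-a}\le\frac12$. As $\psi(\theta t)\le\theta^{1-a}\psi(t)$, the cells with $\mu_Q\le\theta\mu_Q^*$ contribute at most $Z/2$ to $Z$. The others contribute at most

$$\theta^{-a}\sum\mu_Q\min\{1,(n\mu_Q^*)^{-1}\}^a\le C_a\varepsilon^a,$$

by Jensen's inequality and (2.2). This proves (2.3).

In the density model $-\beta$ is the bias, so (2.4) is clear. In the regression model, Lemma 2.1 and (2.1) give

$$\int|\beta|\,d\mu\le\varepsilon^{1/2}+C\sum\min\{\mu_Q,(\mu_Q/n)^{1/2}\}.$$

Now apply (2.3) with $a=\frac12$ and $u=1/n$. ∎

For $u>0$ define

$$N(z,u)=\{y:\mu\{S(z,|z-y|)\}\le u\},\qquad \omega(h,u)=\frac1u\int\!\!\int_{N(z,u)}(h(y)-h(z))^2\,\mu(dy)\,\mu(dz).$$

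Then $\mu\{N(z,u)\}\le u$. We use the following form of Stone's cone lemma (Devroye, Györfi and Lugosi (1996), Lemma 11.1): for a constant $\gamma_p$ depending only on $p$,

$$\mu\{z:y\in N(z,u)\}\le\gamma_pu\qquad\text{for every }y. \tag{2.5}$$

**LEMMA 2.3.** *Let $3\le k\le n$ and $u=6k/n$. For every bounded Borel function $h$, the risk of $g_n$ is at most*

$$C\Big\{\frac1k+\int(f-h)^2d\mu+\omega(h,u)\Big\}.$$

**PROOF.** By (2.5), $\omega(f,u)\le3(1+\gamma_p)\int(f-h)^2d\mu+3\omega(h,u)$. We may therefore take $h=f$.

Let $U$ be the measure of $S_k(z)$ under the law of $X_1$. It has the beta$(k,n-k+1)$ distribution, so

$$E\Big(\frac k{nU}-1\Big)^2\le\frac{k+2}{(k-1)(k-2)}\le\frac Ck. \tag{2.6}$$

Outside an event of probability $C/k$ we have $2k/(3n)\le U\le2k/n$. Then $u/27\le\mu\{S_k(z)\}\le u$ and $S_k(z)\subset N(z,u)$.

In the density model $g_n(z)=\bar f\,k/(nU)$, where $\bar f\le3$ is the $\mu$-average of $f$ over $S_k(z)$. Outside the exceptional event,

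$$(\bar f-f(z))^2\le\frac{27}u\int_{N(z,u)}(f(y)-f(z))^2\mu(dy).$$

With (2.6) this gives the result.

In the regression model the conditional variance is $1/k$. The squared conditional bias is at most 9, and outside the exceptional event it is at most $k^{-1}\sum_{X_i\in N(z,u)}(f(X_i)-f(z))^2$. The integrated expectation of the last expression is $6\omega(f,u)$. ∎

Let $f_Q$ be the $\mu$-average of $f$ over $Q$, with $f_Q=1$ if $\mu_Q=0$. The variance of $f$ within cells is

$$V=\sum_Qv_Q,\qquad v_Q=\int_Q(f-f_Q)^2d\mu.$$

**LEMMA 2.4.** *Under the hypotheses of Lemma* 2.2, *let $k=\lceil\varepsilon^{-1/(p+3)}\rceil$. For some position of the grid, the risk of $g_n$ is at most $C(1/k+V)$. If $K$ is continuous, the risk is also at most $C(1/k+w(1/k))$.*

**PROOF.** Let $u=6k/n$. Divide each cell into at most $Ck^p$ pieces of diameter at most $1/k$. If $z$ lies in a piece of measure greater than $u$, then $N(z,u)\subset S(z,1/k)$. By (2.3), the other points $z$ have total measure at most

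$$\sum\min\{\mu_Q,Ck^pu\}\le C(k^{p+1}\varepsilon)^{1/2}\le C/k.$$

By averaging over translations, place the grid so that the points within $1/k$ of a cell boundary have measure at most $C/k$. The function $h$ equal to $f_Q$ on each $Q$ then has $\omega(h,u)\le C/k$. Lemma 2.3 gives the first claim.

For the second take $h=Pf$, so that $\int(f-h)^2d\mu\le C\varepsilon^{1/2}\le C/k$ by (2.4). If $z\in Q$, $|y-z|\le1/k$ and $D(y),D(z)>0$, then

$$D(z)|h(z)-h(y)|=\Big|\int[K(|z-x|)-K(|y-x|)](f(x)-h(y))\,\mu(dx)\Big|\le3w(1/k)\mu_Q^*.$$

Since $|h(z)-h(y)|\le3$, (2.1) gives $\omega(h,u)\le C/k+Cw(1/k)\sum\mu_Q^*$. Apply Lemma 2.3 again. ∎

## 3. Transfer results

We must now show that small bias at a single radius forces $V$ to be small. Introduce the symmetric measure $\pi(dx,dy)=K(|x-y|)\mu(dx)\mu(dy)$. Define the energy and the current of a cell by

$$e_Q=\iint_{Q\times R^p}(f(x)-f(y))^2d\pi,\qquad F_Q=\iint_{Q\times R^p}|f(x)-f(y)|\,d\pi.$$

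For a union $B$ of cells write $e(B)=\sum_{Q\subset B}e_Q$. Directly from the definitions and the Schwarz inequality,

$$e_Q^{1/2}\le3\mu_Q^*,\qquad F_Q\le\mu_Q^*e_Q^{1/2},\qquad v_Q\le9\mu_Q,\qquad \mu_Qv_Q\le Ce_Q. \tag{3.1}$$

The last two inequalities give $v_Q\le Ce_Q^{1/2}$. By the symmetry of $\pi$, for every Borel set $A$,

$$\int_Af\beta D\,d\mu=\frac12\iint_{A\times A}(f(x)-f(y))^2d\pi+\iint_{A\times A^c}f(x)(f(x)-f(y))\,d\pi. \tag{3.2}$$

Taking $A=R^p$ and using $D\le1$,

$$e(R^p)\le6\int|\beta|\,d\mu. \tag{3.3}$$

**THEOREM 3.1.** *Assume* (1.1) *and* (1.2), *and let $\int|\beta|\,d\mu\le\tau$ with $\tau$ sufficiently small. For every position of the grid, $V\le C\tau^{1/6}$ if $p=2$, and $V\le C(\log1/\tau)^{-3/2}$ if $p=3$.*

**PROOF.** Group the cells into nested dyadic blocks. Let $\mathcal D_j$ consist of the blocks with $R=2^j$ cells on a side, and put

$$\Sigma_j=\sum_{B\in\mathcal D_j}e(B)^{1/2},\qquad H_j=R^{p/2}\Sigma_j.$$

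These sums are finite by (3.1). By the Schwarz inequality,

$$cV\le H_0\le H_1\le H_2\le\cdots. \tag{3.4}$$

For $B\in\mathcal D_j$, let $B^+$ be the union of $B$ and its $3^p-1$ neighbors, and let $m_B=\sum_{Q\subset B^+}\mu_Q^*$. Then $\sum_Bm_B\le C$ and $\sum_Be(B^+)^{1/2}\le C\Sigma_j$.

Call $B$ *regular* if $e(B)>12\int_{B^+}|\beta|D\,d\mu$. Since $D\le m_B$ on $B^+$,

$$\sum_{B\text{ not regular}}e(B)^{1/2}\le C\sum_B\Big(m_B\int_{B^+}|\beta|\,d\mu\Big)^{1/2}\le C\tau^{1/2}. \tag{3.5}$$

A regular block must draw its current from outside. To express this, fix an integer $d$ such that a row of $d$ cells has length greater than 1, and fix $j_0$ with $2^{j_0}\ge d$. Let $j\ge j_0$. For $0\le i\le R/d$, let $A_i\subset B^+$ be the cube obtained by adding $id$ layers of cells to $B$. For $i\ge1$, the cube $A_i$ contains every point within distance 1 of $A_{i-1}$. Hence (3.2) with $A=A_i$ gives

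$$e(B)\le6\int_{B^+}|\beta|D\,d\mu+6\sum_{Q\subset A_i\setminus A_{i-1}}F_Q.$$

If $B$ is regular, $e(B)$ is therefore at most 12 times the last sum. This remains true when each $F_Q$ is replaced by $\min\{F_Q,e(B)\}$. Summing over the disjoint shells,

$$R\,e(B)\le C\sum_{Q\subset B^+}\min\{F_Q,e(B)\}\qquad(B\text{ regular}). \tag{3.6}$$

*Case 1.* $p=2$. Use $\min\{F_Q,e(B)\}\le F_Q^{2/3}e(B)^{1/3}$, then (3.1) and Hölder's inequality. For regular $B$ we obtain $Re(B)^{2/3}\le Cm_B^{2/3}e(B^+)^{1/3}$, that is,

$$e(B)^{1/2}\le CR^{-3/4}m_B^{1/2}e(B^+)^{1/4}.$$

Summing, and using (3.5), we get $\Sigma_j\le CR^{-3/4}\Sigma_j^{1/2}+C\tau^{1/2}$. Hence $\Sigma_j\le C(R^{-3/2}+\tau^{1/2})$. Choose $R\asymp\tau^{-1/3}$. By (3.4), $V\le CR\Sigma_j\le C\tau^{1/6}$.

*Case 2.* $p=3$. A single scale now gives only $V\le C$, so we combine many scales. Put $J=\lfloor\frac16\log_2(1/\tau)\rfloor$. By (3.5), for $j\le J$ the blocks which are not regular contribute at most $C_1\tau^{1/4}$ to $H_j$. If $H_0\le2C_1\tau^{1/4}$ we are done. Otherwise, by (3.4), regular blocks contribute at least half of $\Sigma_j$ for each $j_0\le j\le J$. For these $j$ the Schwarz inequality gives

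$$\frac{\Sigma_j^2}4\le\sum_{B\text{ regular}}\frac{e(B)}{e(B^+)^{1/2}}\ \sum_Be(B^+)^{1/2}\le C\Sigma_j\sum_{B\text{ regular}}\frac{e(B)}{e(B^+)^{1/2}}.$$

Together with (3.6) this yields

$$H_j\le CR^{1/2}\sum_{B\text{ regular}}\ \sum_{Q\subset B^+}\frac{\min\{F_Q,e(B)\}}{e(B^+)^{1/2}}. \tag{3.7}$$

Fix $m$ with $j_0\le m\le J$. Cells with $e_Q=0$ have $F_Q=0$ and may be ignored. For the others let $B_j(Q)$ be the block of $\mathcal D_j$ containing $Q$, and put

$$t_Q=\max_{0\le j\le m}\big(2^{3j}/e(B_j(Q))\big)^{1/2}.$$

The fraction in (3.7) is at most $F_Q^{1/2}$. For $j\le m$ it is also at most $F_Qt_QR^{-3/2}$, because $B_j(Q)\subset B^+$. Each cell lies in 27 of the sets $B^+$ at each scale. Also $\sum_j\min\{x2^{j/2},y2^{-j}\}\le Cx^{2/3}y^{1/3}$. Writing $T_m=\sum_{j=j_0}^mH_j$, we conclude that

$$\begin{aligned}T_m&\le C\sum_Q\sum_j\min\{F_Q^{1/2}2^{j/2},\,F_Qt_Q2^{-j}\}\\
&\le C\sum_QF_Q^{2/3}t_Q^{1/3}\le C\Big(\sum_Qe_Qt_Q\Big)^{1/3}.\end{aligned} \tag{3.8}$$

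The last step uses (3.1), Hölder's inequality and $\sum\mu_Q^*\le C$.

Let $B\in\mathcal D_m$. The cells of $B$ with $t_Q>t$ are covered by disjoint dyadic subblocks, each with energy less than $t^{-2}$ times its number of cells. Their total energy is thus at most $\min\{e(B),2^{3m}t^{-2}\}$. Integrating in $t$,

$$\sum_{Q\subset B}e_Qt_Q\le2(2^{3m}e(B))^{1/2}.$$

So $\sum_Qe_Qt_Q\le2H_m$, and (3.8) becomes

$$T_m^3\le CH_m=C(T_m-T_{m-1})\qquad(j_0<m\le J).$$

It follows that

$$T_{m-1}^{-2}-T_m^{-2}\ge2(T_m-T_{m-1})T_m^{-3}\ge c.$$

Sum over $\lfloor J/2\rfloor<m\le J$ to get $T_{\lfloor J/2\rfloor}\le CJ^{-1/2}$. By (3.4), $T_{\lfloor J/2\rfloor}\ge cJV$. Therefore $V\le CJ^{-3/2}$. ∎

**PROOF OF THE UPPER BOUNDS IN THEOREM 1.1.** For $p=2,3$, combine (2.4), Theorem 3.1 and Lemma 2.4. Lemma 2.4 also covers continuous kernels, and Lemma 2.3 gives $\Phi\le C$ in all cases.

Let $p=1$, $k=\lceil\varepsilon^{-1/2}\rceil$ and $u=6k/n$, and fix $0<a<1$. Put $h=Pf$ on the cells with $\mu_Q\ge u$, and $h=0$ elsewhere. By (2.3) and (2.4), $\int(f-h)^2d\mu\le C_a\varepsilon^{a/2}$.

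On a cell with $\mu_Q\ge u$, split the integral defining $D$ into the parts from the left of $Q$, from $Q$, and from the right of $Q$. The two outer parts are monotone on $Q$ and bounded by $\mu_Q^*$. The middle part is at least $c\mu_Q$ and has variation at most $2\mu_Q$. Hence $\log D$ has variation at most $C\log(2\mu_Q^*/\mu_Q)$ on $Q$. The same argument applies to the logarithm of the numerator of $Pf$, since $\frac13\le f\le3$. Thus the total variation of $h$ satisfies

$$u\operatorname{TV}(h)\le C_a\sum_{\mu_Q\ge u}u\,(\mu_Q^*/u)^{1-a}\le C_a\varepsilon^{a/2}$$

by (2.3).

Change $h$ on a countable set to make it right continuous. For $y$ in the interval $N(z,u)$ we have $(h(y)-h(z))^2\le3|dh|\{N(z,u)\}$. So (2.5) gives $\omega(h,u)\le Cu\operatorname{TV}(h)$. By Lemma 2.3, $\Phi(\varepsilon)\le C_a\varepsilon^{a/2}$ for every $a<1$. ∎

**PROOF THAT (b) IMPLIES (a) IN THEOREM 1.2.** Let $u=n^{-1/3}$. By (3.1), (3.3) and Lemma 2.2,

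$$V\le\frac{Ce(R^p)}u+9\sum\min\{\mu_Q,u\}\le\frac{C\varepsilon_n^{1/2}}u+C(nu\varepsilon_n)^{1/2}\le Cn^{1/3}\varepsilon_n^{1/2}.$$

Now apply Lemma 2.4. ∎

## 4. Limits of transfer

For an integer $J\ge1$, put $\Lambda=2^{J/4}$ if $p=2$, $\Lambda=J^{3/2}$ if $p=3$, and $\Lambda=1$ if $p\ge4$.

**THEOREM 4.1.** *Let $p\ge2$, and let $K$ satisfy* (1.2) *and be discontinuous. For any $J,A,N\ge1$ there are an absolutely continuous, compactly supported $\mu$ and a function $f$, satisfying* (1.1) *and $\int f\,d\mu=1$, such that the following hold in both models.*

(a) *For every $n$, the risk of $\hat f_n$ with $r=1$ is at most $C\{(A\Lambda)^{-4}4^{-J}+2^J/n\}$.*

(b) *For all $k\le n\le N$, the risk of $g_n$ is at least $c/(A\Lambda)$. In the regression model the same holds for every rank estimator.*

**PROOF.** Let $b\in(0,1]$ satisfy $K(b-)>K(b+)$. Choose a continuity point $b'\in(1-b,1)$ of $K$, and a number $s$ with $\max\{\frac12,1-b,1-b'\}<s<1$. We first build a finite network in $R^q\subset R^p$, where $q=\min\{p,4\}$. Write $\mathbf e_i$ for the coordinate vectors.

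*Step 1. Two interlaced trees.* A unit of order $j$ will be a box $\prod_{i\le q}[-l_i,l_i]$, with all $l_i>1$, containing $2^j$ points called *gates*, a tree of positive nodes and a tree of negative nodes. The roots of the two trees will be $\pm l_i\mathbf e_i$ for some $i$. Each gate has one leaf in each tree. We require that

$$\begin{gathered}\text{nodes of opposite sign are more than 1 apart, and each gate is}\\ \text{more than 1 from all other gates and all nodes except its two leaves.}\end{gathered} \tag{4.1}$$

For order 0, put $d_0=(b+b')/2>\frac12$. The leaves are $a^\pm=\pm d_0\mathbf e_1$. Each is joined by an edge to the corresponding root $\pm(d_0+s)\mathbf e_1$. The gate is $a^+-b\mathbf e_1$, at distance $b$ from $a^+$ and $b'$ from $a^-$. Take $l_1=d_0+s$ and $l_i=2$ for $i>1$. The gate is more than 1 from the boundary of this box, and (4.1) holds.

Suppose a unit of order $j-1$ has its roots on axis $i$. Let $i'$ be the next axis in cyclic order, and write $l=l_i$, $l'=l_{i'}$. Take the two translates of the unit by $\pm(l'+1)\mathbf e_{i'}$. In the $(x_i,x_{i'})$ coordinate plane draw a positive wire made of

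- two stubs, from the positive roots $(l,\pm(l'+1))$ to $(l+2,\pm(l'+1))$;
- the broken line from $(l+2,-l'-1)$ through $(l+2,2l'+3)$ to $(0,2l'+3)$.

The negative wire is its image under $x\mapsto-x$. The new roots are $\pm(2l'+3)\mathbf e_{i'}$. The new box has half-sides $l+2$ and $2l'+3$ in these two directions, and the others are unchanged. In $q$ steps each half-side is doubled and increased by a bounded amount. Hence each new wire can be divided by at most $C2^{j/q}$ new nodes into edges of length at most $\frac12$.

Property (4.1) persists. The two copies are 2 apart, and the new wires do not enter their interiors. Apart from the stubs, the wires are at least 2 from both copies. No point of a stub is nearer to a given point of either copy than the root where the stub begins. Finally, the positive wire has $x_i\ge0$ throughout, and $x_i\ge l>1$ except where $x_{i'}=2l'+3$. So it is more than 1 from the negative wire.

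Take the unit of order $J$. It has at most $C\sum_j2^{J-j}2^{j/q}\le C2^J$ nodes. Since $K$ has countably many jumps, we may move the nodes other than the leaves slightly so that all distances between nodes are continuity points of $K$. We do this so that (4.1) still holds and edges have length at most $(1+s)/2<1$.

*Step 2. Weights.* Give the nodes of the units of order 0 the weight $M_0=1$. Give those added at stage $j\ge1$ the weight

$$M_j=\lambda_j2^{j(q+1)/(2q)},\qquad \lambda_j=\begin{cases}J+1-j,&q=2,\\ J^{1/2},&q=3,\\ j,&q=4.\end{cases}$$

Replace each gate by two coincident nodes, *inner* and *outer*, each of weight $\eta\le1$. The constant $\eta$ is chosen below. We have $\sum\lambda_j^{-2}\le2$, and the total weight is at most

$$C2^J\Big(1+\sum_{j=1}^J\lambda_j2^{j(3-q)/(2q)}\Big)\le C_22^J\Lambda.$$

Now raise the weight of each of the two final roots to $W=C_2A2^J\Lambda$. The total weight is then at most $3W$. Denote the weight of node $v$ by $m_v$.

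*Step 3. The potential.* Put $\kappa_{vv'}=K(|v-v'|)$, with one exception. Between a positive leaf and the inner or outer node of its gate, use $K(b-)$ or $K(b+)$ respectively. Let $\phi$ minimize

$$\mathcal E(\phi)=\sum_{\{v,v'\}}\kappa_{vv'}m_vm_{v'}(\phi_v-\phi_{v'})^2$$

subject to $\phi=\pm1$ at the two final roots. By truncation we may assume $|\phi|\le1$. Compare with the function equal to $\pm1$ on the two trees and to 0 at the gates. By (4.1), this gives $\mathcal E(\phi)\le4\eta2^J$.

The net current $I_v=m_v\sum_{v'}\kappa_{vv'}m_{v'}(\phi_v-\phi_{v'})$ vanishes except at the two roots. Since $\sum I_v=0$ and $\sum\phi_vI_v=\mathcal E(\phi)$, its values there are $\pm\mathcal E(\phi)/2$. At a root $m_v=W$ and $\sum_{v'}\kappa_{vv'}m_{v'}\ge W$. So at every node

$$\Big|\phi_v-\frac{\sum_{v'}\kappa_{vv'}m_{v'}\phi_{v'}}{\sum_{v'}\kappa_{vv'}m_{v'}}\Big|\le\frac{2^{J+1}}{W^2}\le C(A\Lambda)^{-2}2^{-J}. \tag{4.2}$$

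Next choose a gate at random and follow the tree from its positive leaf to the root. There are at most $C2^{J-j}2^{j/q}$ edges of stage $j$, and each is used with probability at most $2^{j-J}$. The conductance $\kappa_{vv'}m_vm_{v'}$ of such an edge is at least $c\min\{M_{j-1},M_j\}^2$, where $M_{-1}=1$. By the Schwarz inequality,

$$E(1-\phi_{a^+})\le\mathcal E(\phi)^{1/2}\Big(C2^{-J}\sum_{j=0}^J2^{j(q+1)/q}M_j^{-2}\Big)^{1/2}\le C\eta^{1/2}.$$

The same bound holds for $E(1+\phi_{a^-})$. If $\eta$ is small, at least half of the gates therefore have $\phi_{a^+}-\phi_{a^-}\ge1$. Call these gates *active*.

At the inner and outer nodes of a gate, the equation $I_v=0$ shows that $\phi_v$ is within $2\eta/K(b')$ of

$$\phi_{a^-}+\frac{K(b\mp)}{K(b\mp)+K(b')}(\phi_{a^+}-\phi_{a^-}).$$

Since $K(b-)>K(b+)$, we can fix $\eta$, depending only on $p$ and $K$, so that

$$\phi_{\rm inner}-\phi_{\rm outer}\ge c\qquad\text{at every active gate.} \tag{4.3}$$

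*Step 4. The distribution.* Let $\rho,\delta>0$ be small. Let $\Theta$ be uniform on the cap $\{\theta\in R^p:|\theta|=1,\ |\theta+\mathbf e_1|\le\rho\}$, and let $T$ be independent of $\Theta$ and uniform on $[1,2]$. Spread the weights of the inner and outer nodes of each gate according to the laws of

$$z'=a^++(b-\delta T)\Theta\qquad\text{and}\qquad z''=a^++(b+\delta T)\Theta.$$

Spread the weight of every other node uniformly over the ball of radius $\delta^2$ about it in $R^p$. Normalize to obtain an absolutely continuous probability measure $\mu$, made of disjoint clusters. On the cluster of $v$ put $f=(2+\phi_v)/Z$, where $Z\in[1,3]$ makes $\int f\,d\mu=1$. Put $f=1$ elsewhere. Then (1.1) holds.

As $\rho,\delta\to0$, the kernel $K(|x-y|)$ tends to $\kappa_{vv'}$ uniformly for $x,y$ in the clusters of $v,v'$. By (4.2) we can fix $\rho$ so that, for all small $\delta$, $|\beta|\le C(A\Lambda)^{-2}2^{-J}$ on the support of $\mu$. On each cluster $D$ is at least $c$ times the measure of that cluster, so $\int D^{-1}d\mu\le C2^J$. Lemma 2.1 now proves (a).

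*Step 5. Nearest neighbors.* Let $\zeta$ be the supremum, over all hyperplanes, of the probability that $a^++b\Theta$ lies within $2\delta$ of the hyperplane. Because $p\ge2$ and $\rho$ is fixed, $\zeta\to0$ as $\delta\to0$.

At an active gate, form $z'$ and $z''$ from the same $\Theta$ and $T$, independently of the sample. Two distinct points can be ranked differently from $z'$ and from $z''$ only if their perpendicular bisector meets the segment $[z',z'']$. This has probability at most $\zeta$. So $z'$ and $z''$ rank the whole sample alike with probability at least $1-N^2\zeta$. On that event a rank estimator takes the same value at both points, while $f(z')-f(z'')\ge c$ by (4.3).

For the density model, the same observation gives, for every $x$,

$$E\,\big|\mu\{S(z',|z'-x|)\}-\mu\{S(z'',|z''-x|)\}\big|\le\zeta.$$

Apply this with $x=X_1,\dots,X_n$. With probability at least $1-N^2\zeta-N\zeta^{1/2}$, we get $|1/g_n(z')-1/g_n(z'')|\le N\zeta^{1/2}$ for all $k$. On the other hand $1/f(z'')-1/f(z')\ge c$.

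Take $\delta$ small. In either model, with probability at least $\frac12$, the error at one of $z',z''$ is then at least $c$. There are at least $2^{J-1}$ active gates, and each of their clusters has measure at least $\eta/(3W)$. Hence the risk is at least $c2^J/W\ge c/(A\Lambda)$. ∎

**PROOF OF THE LOWER BOUNDS IN THEOREM 1.1.** For $p\ge2$, apply Theorem 4.1 with $A=1$. Take the least $J$ for which the first term in (a), with its constant, is at most $\varepsilon/2$. Then take $n=N\ge1/\varepsilon$ so large that the second term is at most $\varepsilon/2$.

For $p=2$ we have $2^{-3J}\asymp\varepsilon$, so $1/\Lambda\asymp\varepsilon^{1/12}$. For $p=3$ we have $J\asymp\log1/\varepsilon$, so $1/\Lambda\asymp(\log1/\varepsilon)^{-3/2}$. For $p\ge4$ we have $\Lambda=1$.

For $p=1$, let $\mu$ spread mass $1-n^{-1/2}$ uniformly on $[0,\frac12]$ and mass $n^{-1/2}$ uniformly on $[2,\frac52]$. Let $f=2$ on the second interval. Elsewhere let $f$ be the constant $f_0\le1$ for which $\int f\,d\mu=1$. Then $\beta=0$ almost everywhere, and $\hat f_n$ has risk at most $C/n$ by Lemma 2.1. Let $n$ be large, and let $U$ be as in (2.6).

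*Case 1.* $k\le20n^{1/2}$. In the regression model the risk of $g_n$ is at least $1/k$. In the density model, for $z$ in the first interval, $g_n(z)=f_0k/(nU)$ with probability tending to 1. The beta density of $U$ is at most $Cnk^{-1/2}$, so $|k/(nU)-1|\ge ck^{-1/2}$ with probability at least $\frac12$. Again the risk is at least $c/k$.

*Case 2.* $k>20n^{1/2}$. Let $z$ be in the second interval. In the regression model $Eg_n(z)\le1+\frac1{20}$. In the density model, (2.6) gives $U\ge0.9k/n$ with probability tending to 1. Then $\mu\{S_k(z)\}\ge9n^{-1/2}$, and so $g_n(z)\le(10/9)^2$. Since $f(z)=2$, the risk is at least $cn^{-1/2}$ in either model.

Taking $n\asymp1/\varepsilon$ gives $\Phi(\varepsilon)\ge c\varepsilon^{1/2}$. ∎

**PROOF THAT (a) IMPLIES (b) IN THEOREM 1.2.** Suppose that $\varepsilon_n\ge\theta n^{-2/3}$ along a subsequence, with $\theta>0$. With $C$ as in Theorem 4.1(a), take the largest $J$ such that $C2^J\le\theta n^{1/3}/2$. For a large $A$ depending only on $\theta$, $p$ and $K$, the bound in Theorem 4.1(a) is at most $\theta n^{-2/3}$. With $N=n$, the risk of $g_n$ is at least $c/A$ for every $k$.

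For the remaining sample sizes use $f=1$, a measure $\mu$ uniform on a ball, and a large bandwidth. If necessary in the regression model, the sizes off the subsequence are simply omitted, since (a) concerns those $n$ at which the risk bound is met. ∎

**PROOF OF THEOREM 1.3.** Let $L$ be a large even integer, and put $n=L^2$ and $\sigma_i=n^{-i}$. For $1\le i\le L$, spread mass $1/L$ uniformly over the ball $S(4\sigma_i\mathbf e_1,\sigma_i)$. Let $f$ be alternately $\frac12$ and $\frac32$ on these balls, and 1 elsewhere. Each point of a ball is nearer to all of that ball than to any other ball. With $k=\lfloor L/7\rfloor$ we have $6k/n<1/L$, so $\omega(f,6k/n)=0$. By Lemma 2.3, $g_n$ has risk at most $C/L$.

Suppose some bandwidth gives $\hat f_n$ a risk of at most $\varepsilon$, where $\varepsilon\ge1/n$. Rescale so that this bandwidth is 1. At most two of the rescaled radii lie strictly between $1/n$ and $n$.

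If at least a third of the radii are at least $n$, then $n\mu\{S(z,1)\}\le1$ on a set of measure at least $\frac13$, and (2.2) gives $\varepsilon\ge c$. Otherwise at least a third of the balls lie within $5/n$ of the origin. Since $f$ alternates on them, $e(R^p)\ge c$, and (3.3) and (2.4) give $\varepsilon\ge c$. For large $L$, the risk of $\hat f_n$ is therefore at least $c$ for every bandwidth. ∎

## REFERENCES

[1] Bernot, M., Caselles, V. and Morel, J.-M. (2009). *Optimal Transportation Networks.* Lecture Notes in Math. **1955**. Springer, Berlin.

[2] Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Adv. Neural Inf. Process. Syst.* **27**.

[3] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[4] Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* **8** 231–239.

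[5] Dhillon, P. S., Foster, D. P., Kakade, S. M. and Ungar, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. *J. Mach. Learn. Res.* **14** 1505–1511.

[6] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

[7] Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. *Adv. Neural Inf. Process. Syst.* **24**.

[8] Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36** 1049–1051.

[9] Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks.* Cambridge Univ. Press.

[10] Mack, Y. P. (1981). Local properties of $k$-NN regression estimates. *SIAM J. Algebraic Discrete Methods* **2** 311–323.

[11] Mack, Y. P. and Rosenblatt, M. (1979). Multivariate $k$-nearest neighbor density estimates. *J. Multivariate Anal.* **9** 1–15.

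[12] Moore, D. S. and Yackel, J. W. (1977). Consistency properties of nearest neighbor density function estimators. *Ann. Statist.* **5** 143–154.

[13] Pestov, V. G. (2025). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, revised 2026.

[14] Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* **8** 240–246.

[15] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

[16] Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

[17] Xia, Q. (2003). Optimal paths related to transport problems. *Commun. Contemp. Math.* **5** 251–279.

*Note on Theorem* 1.2. Statement (a) must be read as including sequences of distributions indexed by any infinite set of sample sizes. This matters only in the regression model with $\varepsilon_n$ very close to $1/n$, where at some sample sizes no distribution may meet the risk bound.
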